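\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\title{Horizon-free scenario reduction for\\ stagewise-independent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every stagewise-independent process in the unit cube of $\R^d$ can be replaced by another one, with $N$ scenarios per stage, so that the optimal value of every multi-stage program which is Lipschitz in the accumulated noise changes by $O(N^{-1/d})$ per stage, uniformly in the horizon.
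This rate is optimal, whereas the nested distance grows like the square root of the horizon.
For identically distributed stages, a reduction has bounded error if and only if it preserves three moments.
\end{abstract}

\tableofcontents

\section{Introduction}

Multi-stage stochastic programs with long horizons are commonly solved under the assumption that the noise is \emph{stagewise independent} (SWI), as the SDDP method~\cite{PP91} requires.
The distribution of each stage is first replaced by a small number $N$ of scenarios.
One would like to know how to choose them, and how much the optimal value changes as a result.

The question is most delicate when the noise \emph{accumulates}, as inflows do in a reservoir and demands do in an inventory.
Each stage adds its own rounding error to the stored level, so after $T$ stages one expects the level to be wrong by $\sqrt T$ times the error of one stage.
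We could prevent this by carrying each rounding error over to the next stage, but the rounded values would then be dependent.
Our goal is to show that the errors can be kept from accumulating while the reduced process remains exactly SWI.

\subsection{Scenario reduction over long horizons}

The usual bound for the change in optimal value is the nested distance of Pflug and Pichler~\cite{PP12}; see~\cite{PP26} for recent estimates of the tree sizes it leads to.
Cabral and da Costa~\cite{CdC} showed that between SWI processes it splits into one Wasserstein distance per stage.
They concluded that the best SWI reduction for this criterion is found stage by stage, by K-means in the quadratic case.
A competing practice is to match moments~\cite{HW}, for which the nested distance gives no support.

Transferring a policy from one model to the other needs less than the nested distance asks for: a coupling that is causal in one direction is enough~\cite{Las,BBLZ}.
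For an SWI source and a cost that is a sum of functions of the single increments, nothing is gained by this relaxation~\cite[Theorem 2.9]{BBLZ}.
For accumulated noise, the comparisons we are aware of are of three kinds.
At one fixed time, two sums with equal means and covariances stay at bounded Wasserstein distance, given enough moments~\cite{Rio,Bob,Bon}.
The Koml\'os--Major--Tusn\'ady coupling~\cite{KMT} keeps whole paths within $O(\log T)$.
Both use the future of the noise, so they do not transfer policies.
Approximations designed for optimization, such as the Skorokhod embedding in~\cite{Kif} and the couplings with delay in~\cite{BBPSZ}, lose a power of $T$; the bound of~\cite{Kif} is $T^{1/4}(\log T)^{3/4}$ in our units.
See also~\cite{JM} for Markovian control problems.

In this paper we show that, in the stagewise metric, the horizon costs nothing.
Take any SWI process, with no assumption of stationarity or of nondegeneracy, and cover the range of each stage by finitely many cells of diameter $h$.
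We keep a bounded number of scenarios in each cell, and construct causal couplings, in both directions, under which the expected difference of the accumulated levels is $O(h)$ \emph{at all times} (Theorem~\ref{thm:main}).
Hence $N$ scenarios per stage give an error $O(N^{-1/d})$ for all Lipschitz programs and all horizons at once, which is the order of the error for a single stage.
When the stages have bounded densities, this is optimal, and the nested distance to \emph{any} SWI reduction is at least of order $\sqrt T\,N^{-1/d}$.
Moreover, for identically distributed stages, the true error of its minimizer grows like $\sqrt T$ (Theorem~\ref{thm:rate}).

We also determine which reductions have this property in the identically distributed case.
Under a mild integrability condition, the causal distance of order $p$ is bounded in $T$ if and only if the moments of order at most $p+2$ agree (Theorem~\ref{thm:iid}).
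All these bounds concern the distribution of the error at each stage.
They have no pathwise analogue, since two different random walks with bounded steps cannot stay within $o(\log T)$ of each other~\cite{Bar}.

\subsection{Organization}

In section~\ref{sec:dist} we define the nested and causal distances, and identify the second one with the worst-case error in optimal values.
Section~\ref{sec:laws} reduces the construction of a causal coupling to finding a small signed solution of a linear equation.

We solve this equation in section~\ref{sec:iid} for identically distributed stages, where the notation is lighter, and there we also prove that the moment conditions are necessary.
Section~\ref{sec:general} treats arbitrary SWI processes and contains the main result.
We end with a storage example.

\section{Nested and causal distances}
\label{sec:dist}

\subsection{Notation for accumulated processes}

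Let $X_1,X_2,\dots$ be independent random vectors in $\R^d$ with laws $\mu_t$, and let $Y_1,Y_2,\dots$ be independent with laws $\nu_t$, all with finite means.
We denote the laws of the two sequences by $P$ and $Q$, and put
\[
 S_t=X_1+\dots+X_t,\qquad R_t=Y_1+\dots+Y_t,\qquad \Delta_t=S_t-R_t .
\]
Paths of length $T$ are compared in the stagewise metric with equal weights,
\[
 \|s-s'\|_p^p=\frac1T\sum_{t=1}^T|s_t-s'_t|^p .
\]
A coupling is \emph{causal from $P$ to $Q$} if each $X_t$ is independent of $(X_s,Y_s)_{s<t}$.
Equivalently, $Y_t$ can be computed from $X_1,\dots,X_t$ and from auxiliary randomness independent of $X$: just draw it from its conditional law given $X_t$ and $(X_s,Y_s)_{s<t}$.
The \emph{causal distance} $\dd_{\mathrm C,p}(P,Q)$ is the infimum of $(\E\|S-R\|_p^p)^{1/p}$ over these couplings.
The \emph{nested distance} $\dd_{\mathrm N,p}(P,Q)$ is the same infimum over the couplings that are causal in both directions simultaneously.
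Both depend on $T$.

We write $\hat f(\theta)=\int e^{i\theta\cdot x}f(dx)$ for measures and densities.
The constants $c,C>0$ may change from line to line, and never depend on the time indices.

\subsection{The nested distance}

Under a coupling that is causal in both directions, $\Delta_t-\E\Delta_t$ is a martingale.
If the variances are finite and $\mu_t,\nu_t$ have equal means, then $\E|\Delta_t|^2=\sum_{s\le t}\E|X_s-Y_s|^2$.
This is a stagewise cost on the increments, and as in~\cite{CdC} we obtain
\begin{equation}\label{eq:nested}
 \dd_{\mathrm N,2}^2(P,Q)=\sum_{t=1}^T\frac{T-t+1}{T}\,\dd_{\mathrm W,2}^2(\mu_t,\nu_t),
\end{equation}
where $\dd_{\mathrm W,2}$ is the Wasserstein distance.
Translating the $\nu_t$ so that the means differ only adds a nonnegative term.
So the SWI process with $N$ scenarios per stage that minimizes $\dd_{\mathrm N,2}$ consists of the optimal quadratic quantizers of the $\mu_t$.
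We call it the \emph{K-means reduction}.

\subsection{The causal distance and optimal values}

A \emph{Lipschitz program} is given by a Borel objective $f(a,s)\in(-\infty,+\infty]$.
Here $s$ is a path, the decisions $a=(a_1,\dots,a_T)$ belong to standard Borel spaces, $\inf_a f(a,0)$ is finite, and
\[
 f(a,s)\le f(a,s')+\|s-s'\|_1\qquad\text{for all } a,s,s'.
\]
The value $+\infty$ encodes constraints on the decisions, and no convexity is assumed.
The optimal value $\val_f(P)$ is the infimum of $\E f(a,S)$ over the policies $a_t=a_t(X_1,\dots,X_t)$.
The quantity that scenario reduction should make small is
\[
 \err_T(P,Q)=\sup_f|\val_f(P)-\val_f(Q)| ,
\]
with $f$ ranging over all Lipschitz programs.
The following lemma is a form of the duality for causal transport, cf.~\cite[Theorem 2.6]{BBLZ}.

\begin{lemma}\label{lem:value}
$\sup_f\big(\val_f(P)-\val_f(Q)\big)=\dd_{\mathrm C,1}(P,Q)$.
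Thus $\err_T(P,Q)$ is the larger of $\dd_{\mathrm C,1}(P,Q)$ and $\dd_{\mathrm C,1}(Q,P)$.
\end{lemma}

\begin{proof}
Given a causal coupling, a policy $a(Y)$ for $Q$ becomes a policy for $P$ once the auxiliary randomness is fixed.
Averaging over this randomness,
\[
 \val_f(P)\le\E f(a(Y),S)\le\E f(a(Y),R)+\E\|S-R\|_1 ,
\]
which proves one inequality.

For the other, consider the joint laws of $X$ and a random path $a$ such that each $X_t$ is independent of $(X_s,a_s)_{s<t}$.
They form a convex and weakly closed set, on which $\E\|S-a\|_1$ has weakly compact sublevel sets.
Let $\Psi(\gamma)$ be the minimum of this cost when $a$ has law $\gamma$, and $+\infty$ when the signed measure $\gamma$ is not a probability.
Then $\Psi$ is convex and weakly lower semicontinuous, and the Fenchel--Moreau theorem at the law of $R$ gives
\[
 \dd_{\mathrm C,1}(P,Q)=\sup_{\phi\in C_b}\Big\{\inf_\gamma\Big[\Psi(\gamma)+\int\phi\,d\gamma\Big]-\E\phi(R)\Big\}.
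\]
Take $f(a,s)=\|s-a\|_1+\phi(a)$.
Then $\val_f(P)$ is at least the infimum above, and the policy $a=R$ shows that $\val_f(Q)\le\E\phi(R)$.
\end{proof}

\section{Causal couplings and conditional laws}
\label{sec:laws}

It is convenient to let the second process carry extra information.
So let $W_1,W_2,\dots$ be independent random elements of standard Borel spaces, with $Y_t$ a function of $W_t$, and let $\G_t=\sigma(W_1,\dots,W_t)$.
A random function $\rho_t$ on $\R^d$ is \emph{adapted} if $\rho_t(x)$ is a Borel function of $(W_1,\dots,W_t,x)$.

\subsection{A linear equation}

We describe a coupling through the conditional law of the true level given the reduced process.
This is the state variable of~\cite[Theorem 2.7]{BBLZ}, and the sampling rule below is the familiar one for intertwined Markov chains~\cite{RP,DF}.

\begin{lemma}\label{lem:filter}
Let $(\rho_t)_{t\ge0}$ be adapted probability densities such that $\E[\rho_t\mid\G_{t-1}]=\rho_{t-1}*\mu_t$.
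Then $X$, $W$ and a random vector $U$ can be defined on one space so that the coupling of $X$ and $Y$ is causal from $P$ to $Q$, and $\rho_t$ is the conditional density of $U+S_t$ given $\G_t$.
\end{lemma}

\begin{proof}
Draw $U$ with density $\rho_0$.
At stage $t$, draw $X_t$ independently of everything before.
By induction, $Z=U+S_t$ has conditional density $\rho_{t-1}*\mu_t$ given $\G_{t-1}$.
Let $\kappa_t$ be the prescribed law of $W_t$, and write $\rho_t^w$ for $\rho_t$ evaluated at $(W_1,\dots,W_{t-1},w)$.
Draw $W_t$ from
\[
 \frac{\rho_t^w(Z)}{(\rho_{t-1}*\mu_t)(Z)}\,\kappa_t(dw),
\]
which is almost surely a probability, by hypothesis.
Given $\G_{t-1}$, the pair $(W_t,Z)$ then has law $\kappa_t(dw)\rho_t^w(z)\,dz$.
Since each $\rho_t^w$ has mass one, $W_t$ has law $\kappa_t$ and is independent of $\G_{t-1}$, and $\rho_t$ is the conditional density of $Z$ given $\G_t$.
\end{proof}

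\subsection{Signed solutions}

The equation in Lemma~\ref{lem:filter} is linear and commutes with convolutions.
Therefore we may solve it with signed measures, and only at low frequencies, and restore positivity afterwards.

\begin{lemma}\label{lem:signed}
Let $(v_t)_{t\ge0}$ be adapted real functions with $\int v_t=0$ and $|v_t|\le H$, where $H$ is deterministic and $\int H\le1/2$.
Suppose that, for some $\sigma>0$, the functions $G_t=1+\hat v_t$ satisfy
\begin{equation}\label{eq:linear}
 \E\big[e^{i\theta\cdot Y_t}G_t(\theta)\mid\G_{t-1}\big]=\hat\mu_t(\theta)\,G_{t-1}(\theta)
 \qquad\text{for }|\theta|\le1/\sigma .
\end{equation}
Then there is a causal coupling from $P$ to $Q$ under which $(\Delta_t)_{t\ge1}$ is tight and, for all $p>0$ and $z\in(0,\infty]$,
\[
 \sup_t\E\min(|\Delta_t|,z)^p\le C_{d,p}\Big(\sigma^p+\int\min(|x|,z)^pH(x)\,dx\Big).
\]
\end{lemma}

\begin{proof}
Fix a Schwartz probability density $\psi$ whose Fourier transform is supported in the unit ball; for instance, normalize $|g|^2$ with $\hat g$ smooth and supported in the ball of radius $1/2$.
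With $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$, define the probability density
\[
 \eta=\Big(1-\int H\Big)\,\psi_\sigma*\sum_{j\ge0}H^{*j}.
\]
Then $\eta*H\le\eta$, so $\eta_t=\eta+\eta*v_t$ has mass one and $0\le\eta_t\le2\eta$.
Put $\rho_t=\eta_t(\cdot-R_t)$, so that $\hat\rho_t=e^{i\theta\cdot R_t}\hat\eta\,G_t$.
As $\hat\eta$ vanishes for $|\theta|>1/\sigma$, equation~\eqref{eq:linear} gives $\E[\hat\rho_t\mid\G_{t-1}]=\hat\mu_t\hat\rho_{t-1}$ for every $\theta$.

In the coupling of Lemma~\ref{lem:filter}, both $U$ and $U+\Delta_t$ have densities at most $2\eta$, which proves tightness.
For the moment bound, note that $\varphi(x)=\min(|x|,z)^p$ satisfies $\varphi(x_1+\dots+x_j)\le j^p\sum_i\varphi(x_i)$.
Hence $\int\varphi H^{*j}\le j^{p+1}2^{1-j}\int\varphi H$, and summing over $j$ gives $\int\varphi\eta\le C(\sigma^p+\int\varphi H)$.
\end{proof}

The guess $G_t=1$ misses~\eqref{eq:linear} by the \emph{defect} $\hat\mu_t-\hat\nu_t$.
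We will add each defect to the solution and let the later steps smooth it out, as in Lindeberg's telescoping sum.
To do so, we split it into Littlewood--Paley pieces.
Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and let $\lambda(z)=\chi(z)-\chi(2z)$.
From now on, $\sigma$ and $r$ denote positive integer powers of two.
The function $\lambda$ is supported in $1/2\le|z|\le2$, and
\begin{equation}\label{eq:partition}
 \sum_{r\ge\sigma}\lambda(rz)=1\qquad\text{for }0<|z|\le1/\sigma .
\end{equation}

\subsection{Martingale weights}

The bound $|v_t|\le H$ must hold along every path, even when the walk moves quickly away from a defect that has not yet been smoothed out.
We will delete the defect on such paths, and compensate by enlarging it on the others.
This is a variant of Doob's conditioning.

\begin{lemma}\label{lem:weights}
Let $(L_t)_{t\ge s}$ be a square-integrable martingale in $\R^d$ for a filtration $(\F_t)$, with $L_s=0$, and let $\tau_t=\sum_{s<u\le t}\E[|L_u-L_{u-1}|^2\mid\F_{u-1}]$.
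There is a martingale $(M_t)_{t\ge s}$ such that
\[
 M_s=1,\qquad 0\le M_t\le2,\qquad M_t=0\ \text{ unless }\ |L_t|\le2(1+\tau_t).
\]
Moreover, $M_t$ is measurable with respect to $\F_{t-1}\vee\sigma(L_t)$, and $M_t=M_{t-1}$ when $\tau_t=\tau_{t-1}$.
\end{lemma}

\begin{proof}
The process $\Phi_t=|L_t|^2(1+\tau_t)^{-2}+(1+\tau_t)^{-1}$ is a supermartingale, because
\[
 \frac{\tau_t-\tau_{t-1}}{(1+\tau_t)^2}\le\frac1{1+\tau_{t-1}}-\frac1{1+\tau_t}.
\]
So $\Gamma_t=\max(2-\Phi_t,0)$ is a submartingale, with $\Gamma_s=1$.
Define $M_t=M_{t-1}\Gamma_t/\E[\Gamma_t\mid\F_{t-1}]$ if $M_{t-1}>0$, and $M_t=0$ otherwise.
By induction, the denominator is at least $\Gamma_{t-1}\ge M_{t-1}$, and hence $M_t\le\Gamma_t$.
All the assertions follow.
\end{proof}

\section{The identically distributed case}
\label{sec:iid}

In this section $\mu_t=\mu$ and $\nu_t=\nu$ for all $t$, and the constants may depend on $\mu$, $\nu$ and $p$.

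\subsection{Splitting the defect}

Let $k\ge2$ be an integer and $0\le p\le k$.
Suppose that $\mu$ and $\nu$ have finite moments of order $\max(k,p+2)$, and that their moments agree up to order $k$.
After subtracting the common mean and passing to a subspace, we may assume that they are centered, with an invertible covariance matrix $\Sigma$.

Let $\Lambda$ be the Schwartz function with $\hat\Lambda(\theta)=\lambda(|\theta|)$, and put $\Lambda_r=r^{-d}\Lambda(\cdot/r)$ and $D_r=\Lambda_r*(\mu-\nu)$.
Let $(M^r_{s,t})_{t\ge s}$ be the weights that Lemma~\ref{lem:weights} associates with the martingale $(R_t-R_s)/r$.
With $W_t=Y_t$, we define
\begin{equation}\label{eq:v-iid}
 v_t(x)=\sum_{r\ge\sigma}\ \sum_{0\le s<t}M^r_{s,t}\,\big(D_r*\mu^{*(t-1-s)}\big)(x+R_t-R_s).
\end{equation}
The convergence of this series will follow from the envelope below.
Each term has integral zero, and Fourier transform
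\[
 M^r_{s,t}\,e^{-i\theta\cdot(R_t-R_s)}\,\hat\mu^{\,t-1-s}\hat D_r .
\]
After multiplication by $e^{i\theta\cdot Y_t}$, only the martingale $M^r_{s,t}$ depends on $Y_t$.
Separating the terms with $s=t-1$, we get
\[
 \E\big[e^{i\theta\cdot Y_t}(1+\hat v_t)\mid\G_{t-1}\big]=\hat\nu+\hat\mu\,\hat v_{t-1}+\sum_{r\ge\sigma}\hat D_r .
\]
By~\eqref{eq:partition}, the last sum is $\hat\mu-\hat\nu$ for $|\theta|\le1/\sigma$.
So~\eqref{eq:linear} holds.

\subsection{A deterministic envelope}

We use the norms $\|f\|_{[r]}=\int(1+|x|/r)^p|f|(dx)$, which are submultiplicative for convolution.

\begin{lemma}\label{lem:envelope}
For all large $r$, the absolute value of the inner sum in~\eqref{eq:v-iid} is bounded, for every $t$, by a deterministic function $H_r$ with
\[
 \|H_r\|_{[r]}\le Cr^2\int\min\big(|x/r|^{k+1},|x/r|^k\big)\,(\mu+\nu)(dx).
\]
\end{lemma}

\begin{proof}
Fix a Schwartz function $\Theta$ such that $\hat\Theta=1$ on the support of $\hat\Lambda$, and $\hat\Theta$ has compact support not containing the origin.
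With $\Theta_r=r^{-d}\Theta(\cdot/r)$ we have $D_r=D_r*\Theta_r$.

We first show that $D_r$ is smoothed out in time $r^2$.
For an integer $K$, the vectors $S_{Kr^2}/r$ converge in law to $\mathcal N(0,K\Sigma)$, and their moments of order $p+2$ are bounded, by Rosenthal's inequality.
The map $z\mapsto\Theta(\cdot-z)$ is continuous for $\|\cdot\|_{[1]}$, with norm at most $C(1+|z|)^p$.
Therefore
\[
 \|\Theta_r*\mu^{*Kr^2}\|_{[r]}=\big\|\E\,\Theta(\cdot-S_{Kr^2}/r)\big\|_{[1]}
 \ \xrightarrow[r\to\infty]{}\ \|\Theta*\mathcal N(0,K\Sigma)\|_{[1]} .
\]
The limit tends to zero as $K\to\infty$, since $\hat\Theta(\theta)e^{-K\theta\cdot\Sigma\theta/2}$ tends to zero in the Schwartz space.
Fix $K$ so that the left-hand side is at most $1/2$ for all large $r$.
We also have $\|\mu^{*u}\|_{[r]}\le C$ for $u\le Kr^2$.
Inserting one factor $\Theta_r$ for each block of $Kr^2$ steps gives
\begin{equation}\label{eq:decay}
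 \|D_r*\mu^{*u}\|_{[r]}\le C\,2^{-u/(Kr^2)}\|D_r\|_{[r]}\qquad\text{for all }u\ge0.
\end{equation}

Next we remove the random shifts.
If $M^r_{s,t}\ne0$ and $u=t-1-s$, then $|R_t-R_s|\le Cr(1+u/r^2)$.
Let $\Theta_{r,u}(x)$ be the supremum of $|\Theta_r(x+z)|$ over $z$ in the ball of this radius, so that $\|\Theta_{r,u}\|_{[r]}\le C(1+u/r^2)^{d+p}$.
The inner sum in~\eqref{eq:v-iid} is bounded by
\[
 H_r=2\sum_{u\ge0}|D_r*\mu^{*u}|*\Theta_{r,u},
\]
and~\eqref{eq:decay} gives $\|H_r\|_{[r]}\le Cr^2\|D_r\|_{[r]}$.

Finally, $\|D_r\|_{[r]}$ is the $\|\cdot\|_{[1]}$ norm of $\int\Lambda(\cdot-x/r)(\mu-\nu)(dx)$.
As the moments agree, we may subtract from $z\mapsto\Lambda(\cdot-z)$ its Taylor polynomial of degree $k$.
The remainder has norm at most $C|z|^{k+1}$ for $|z|\le1$, and at most $C|z|^k$ for $|z|\ge1$ because $p\le k$.
\end{proof}

\subsection{The moment threshold}

\begin{thm}\label{thm:iid}
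Let $p>0$, and suppose that $|x|^{p+2}\log(2+|x|)$ is integrable for $\mu$ and $\nu$.
The following are equivalent:
\begin{itemize}
 \item[(a)] $\mu$ and $\nu$ have the same moments of every integer order at most $p+2$;
 \item[(b)] some causal coupling from $P$ to $Q$ satisfies $\sup_t\E|S_t-R_t|^p<\infty$;
 \item[(c)] $\dd_{\mathrm C,p}(P,Q)$ does not tend to infinity with $T$.
\end{itemize}
In particular, under the hypothesis for $p=1$, $\err_T(P,Q)$ is bounded in $T$ if and only if the first three moments agree.
\end{thm}

\begin{proof}
Assume (a), and take $k=\lfloor p\rfloor+2$, so that $k\le p+2<k+1$.
Summing separately over $r\ge|x|$ and $r<|x|$, we find
\[
 \sum_r r^{p+2}\min\big(|x/r|^{k+1},|x/r|^k\big)\le C|x|^{p+2}\log(2+|x|).
\]
By Lemma~\ref{lem:envelope}, the series $\sum_r r^p\|H_r\|_{[r]}$ converges.
So, for $\sigma$ large, $H=\sum_{r\ge\sigma}H_r$ satisfies $\int(1+|x|)^pH\le1/2$, and Lemma~\ref{lem:signed} gives (b).
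Clearly (b) implies (c).

Assume (c).
Take causal couplings with $\E\|S-R\|_p^p\le C$ along a sequence of horizons tending to infinity.
Extend the sequences by zero, and move the origin of time to an independent uniform point of $\{1,\dots,T\}$.
The resulting laws are tight.
Any weak limit is a stationary sequence $(X_t,Y_t,\Delta_t)_{t\in\mathbb Z}$ in which the $Y_t$ are independent with law $\nu$, each $X_t$ has law $\mu$ and is independent of $(X_s,Y_s,\Delta_s)_{s<t}$, and
\begin{equation}\label{eq:cobound}
 \Delta_t+Y_t=\Delta_{t-1}+X_t,\qquad \E|\Delta_0|^p<\infty .
\end{equation}
It is enough to compare the moments of each linear projection, so we assume $d=1$.
Since $S_t-R_t=\Delta_t-\Delta_0$ is tight, the law of large numbers and the central limit theorem show that the means and the variances agree.
We subtract the common mean.
Suppose now that the moments agree up to some order $l$, with $2\le l\le p+1$.
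We show that they agree at order $l+1$, which gives (a) by induction.

Let $\G_t=\sigma(Y_s:s\le t)$ and $m_j(t)=\E[\Delta_t^j\mid\G_t]$ for $0\le j\le l-1$.
We claim that these conditional moments are deterministic constants.
Suppose this holds below order $j$.
Raise the identity in~\eqref{eq:cobound} to the power $j$ and condition on $\G_{t-1}$.
The terms containing $X_t$ or $Y_t$ cancel, and what remains is $\E[m_j(t)\mid\G_{t-1}]=m_j(t-1)$.
So $m_j(-t)=\E[m_j(0)\mid\G_{-t}]$, which tends to $\E\Delta_0^j$ as $t\to\infty$ by the zero--one law.
The law of $m_j(-t)$ does not depend on $t$, and the claim follows.

By Taylor's formula and dominated convergence, there is thus a deterministic polynomial $\pi$, with $\pi(0)=1$, such that
\[
 \E[e^{i\theta\Delta_t}\mid\G_t]=\pi(\theta)+o(|\theta|^{l-1})\qquad\text{as }\theta\to0,
\]
in $L^1$ and uniformly in $t$.
Taking characteristic functions in $\Delta_t+R_t=\Delta_0+S_t$, we obtain
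\[
 \pi(\theta)\big(\hat\mu(\theta)^t-\hat\nu(\theta)^t\big)=o(|\theta|^{l-1})\qquad\text{uniformly in }t.
\]
Let $\beta$ be the difference between the moments of order $l+1$, and choose $\theta=t^{-1/2}$.
Then $\hat\nu(\theta)^t$ has a positive limit, and
\[
 \big(\hat\mu(\theta)/\hat\nu(\theta)\big)^t-1=\frac{i^{l+1}\beta}{(l+1)!}\,\theta^{l-1}+o(\theta^{l-1}).
\]
Hence $\beta=0$.
\end{proof}

The construction also shows what happens when only the means and covariances agree.
With $p=0$ and $k=2$, it gives a causal coupling with $S_t-R_t$ tight, as soon as $|x|^2\log(2+|x|)$ is integrable.
With $p=1$, $k=2$ and finite third moments, Lemma~\ref{lem:envelope} gives $\|H_r\|_{[r]}\le C/r$, so that $\int\min(|x|,T)H\le C\sum_r\min(1,T/r)$.
Since $|\Delta_t|\le\min(|\Delta_t|,T)+|\Delta_t|^2/T$ and $\E|\Delta_t|^2\le Ct$, Lemma~\ref{lem:signed} then yields $\err_T(P,Q)=O(\log T)$.

\section{General setting}
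\label{sec:general}

The constant in Theorem~\ref{thm:iid} depends on the shape of the distributions, and the proof does not make it small when $\nu$ has many atoms.
To obtain an error proportional to the size of the cells, we work inside each cell.
The conditional laws in the cells can be arbitrarily degenerate, and a defect created in one direction may be followed by many steps in another, which would spread it out without damping it.
So we decompose each defect along directions in which the process can actually move, and let only the steps in nearly the same direction act on it.

Fix $p\ge1$ and an even integer $m\ge2d+2+p$, and let $n=\binom{m+d}{d}$.
Up to the end of the proof of Theorem~\ref{thm:main}, constants depend only on $d$, $p$ and $m$.

\subsection{Reducing one cell}

We say that two probabilities $\mu$ and $\nu$ are \emph{matched} if they are supported in a common set of diameter at most $1$ and, for every polynomial $\pi$ of degree at most $m$,
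\begin{equation}\label{eq:matched}
 \int\pi\,d\mu=\int\pi\,d\nu,\qquad
 \frac1n\int|\pi|\,d\mu\le\int|\pi|\,d\nu\le n\int|\pi|\,d\mu .
\end{equation}
This relation is symmetric.

We use two classical facts.
The first is Richter's theorem~\cite{Ric}: given a probability space and $L$ integrable real functions on it, some positive measure with at most $L$ atoms gives the same integrals to all of them.
The second is Auerbach's lemma, that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
Combined with the Hahn--Banach theorem in $L^1$, it has the following consequence.
If $\gamma$ is a compactly supported probability and $\mathcal V$ is a space of polynomials of degree at most $m$, there are at most $n$ polynomials $\pi_i\in\mathcal V$ and Borel functions $f_i$ such that
\begin{equation}\label{eq:auerbach}
 \int|\pi_i|\,d\gamma=1,\quad |f_i|\le1,\quad
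 \pi=\sum_i\pi_i\int\pi f_i\,d\gamma\ \text{ on }\supp\gamma,\ \text{ for all }\pi\in\mathcal V .
\end{equation}

\begin{lemma}\label{lem:cell}
Every probability $\mu$ whose support has diameter at most $1$ is matched with a probability $\nu$ that has at most $n^2+2n$ atoms.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:auerbach} with $\gamma=\mu$ and $\mathcal V$ the space of all polynomials of degree at most $m$.
By Richter's theorem on $\supp\mu$, choose $\nu$ giving the same integrals as $\mu$ to $\pi$, $\pi f_i$ and $|\pi_i|$, for all $i$ and all $\pi\in\mathcal V$.
Let $c_i=\int\pi f_i\,d\mu=\int\pi f_i\,d\nu$.
Each of $\int|\pi|\,d\mu$ and $\int|\pi|\,d\nu$ lies between $\max_i|c_i|$ and $\sum_i|c_i|$, which proves~\eqref{eq:matched}.
\end{proof}

\subsection{Rewriting the defect along differences}

\begin{lemma}\label{lem:ridge}
Let $\mu$ and $\nu$ be matched.
Let $Y^+,Y^-$ be independent with law $\nu$, and put $\bar Y=(Y^++Y^-)/2$ and $V=(Y^+-Y^-)/2$.
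There is a smooth function $A(\theta)$, depending measurably on $(Y^+,Y^-)$, such that
\begin{equation}\label{eq:ridge}
 \hat\mu(\theta)=\E\Big[e^{i\theta\cdot\bar Y}\big(\cos(\theta\cdot V)+(\theta\cdot V)^mA(\theta)\big)\Big].
\end{equation}
It satisfies $A(-\theta)=\overline{A(\theta)}$, and $|\nabla^jA|\le C_j$ on the unit ball for every $j\ge0$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:auerbach} with $\gamma$ the law of $2V$ and $\mathcal V$ the homogeneous polynomials of degree $m$.
By averaging over $Y^-$, we find $x_0\in\supp\nu$ such that $\sum_i\int|\pi_i(x-x_0)|\,\nu(dx)\le n$.
By~\eqref{eq:matched}, the same sum for $\mu$ is at most $n^2$.

Since $\supp\nu-x_0\subset\supp\gamma$, taking $\pi(x)=(\theta\cdot x)^m$ in~\eqref{eq:auerbach} gives
\[
 \big(\theta\cdot(x-x_0)\big)^m=2^m\sum_i\pi_i(x-x_0)\,\E\big[(\theta\cdot V)^mf_i(2V)\big]
\]
for $x\in\supp\nu$.
Both sides are polynomials in $x$ of degree at most $m$, so by~\eqref{eq:matched} they also agree $\mu$-almost everywhere.

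Let $\varrho(z)=z^{-m}\big(e^{iz}-\sum_{j<m}(iz)^j/j!\big)$, an entire function.
As the moments agree,
\[
 \hat\mu(\theta)-\hat\nu(\theta)=e^{i\theta\cdot x_0}\int\big(\theta\cdot(x-x_0)\big)^m\varrho\big(\theta\cdot(x-x_0)\big)\,(\mu-\nu)(dx).
\]
Also $\hat\nu(\theta)=\E[e^{i\theta\cdot\bar Y}\cos(\theta\cdot V)]$.
Therefore~\eqref{eq:ridge} holds with
\[
 A(\theta)=2^me^{i\theta\cdot(x_0-\bar Y)}\sum_if_i(2V)\int\pi_i(x-x_0)\,\varrho\big(\theta\cdot(x-x_0)\big)\,(\mu-\nu)(dx).
\]
The bounds follow from $|x_0-\bar Y|\le1$ and $|x-x_0|\le1$.
The symmetry holds because $m$ is even.
\end{proof}

\subsection{Horizon-free reduction}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $d\ge1$ and $p\ge1$ there are constants $n_0$ and $C$ with the following property.
Let $P$ be an SWI process in $\R^d$, and suppose that each $\mu_t$ is carried by $N_t<\infty$ disjoint Borel cells of diameter at most $h$.
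Then there is an SWI process $Q$, whose marginal $\nu_t$ has at most $n_0N_t$ atoms and depends only on $\mu_t$ and its cells, together with a causal coupling from $P$ to $Q$ and one from $Q$ to $P$, under each of which
\[
 \sup_{t\ge1}\ \E|S_t-R_t|^p\le(Ch)^p .
\]
\end{thm}

\begin{proof}
By scaling, we assume $h=1$.
Write $\mu_t=\sum_jq_{tj}\mu_{tj}$, where the $\mu_{tj}$ are the conditional laws in the cells of positive mass.
Let $\nu_{tj}$ be given by Lemma~\ref{lem:cell}, and put $\nu_t=\sum_jq_{tj}\nu_{tj}$.
From here on we use only that $\mu_{tj}$ and $\nu_{tj}$ are matched.
By symmetry, it is then enough to construct the coupling from $P$ to $Q$.

\medskip\noindent\emph{The extra information.}
Let $W_t=(J_t,Y_t^+,Y_t^-,\varepsilon_t)$.
Here $J_t=j$ with probability $q_{tj}$; given $J_t=j$, the $Y_t^\pm$ are independent with law $\nu_{tj}$; and $\varepsilon_t$ is an independent fair sign.
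Let $\bar Y_t$, $V_t$ and $A_t$ be as in Lemma~\ref{lem:ridge} for the cell $J_t$, and put
\[
 Y_t=\bar Y_t+\varepsilon_tV_t,\qquad B_t(\theta)=(\theta\cdot V_t)^mA_t(\theta).
\]
Then $Y_t$ has law $\nu_t$, and $|V_t|\le1/2$.
Let $\F_{t-1}=\G_{t-1}\vee\sigma(J_t,Y_t^+,Y_t^-)$, the information available just before $\varepsilon_t$ is drawn.
By~\eqref{eq:ridge}, equation~\eqref{eq:linear} will follow from
\begin{equation}\label{eq:signs}
 \E\big[e^{i\varepsilon_t\theta\cdot V_t}G_t\mid\F_{t-1}\big]=\big(\cos(\theta\cdot V_t)+B_t\big)\,G_{t-1}
 \qquad\text{for }|\theta|\le1/\sigma ,
\end{equation}
upon multiplying by $e^{i\theta\cdot\bar Y_t}$ and conditioning on $\G_{t-1}$.
The number $\sigma\ge4$ will be chosen at the end.

\medskip\noindent\emph{The solution.}
Stages with $V_s=0$ have $B_s=0$, and we omit them from all the sums and products below.
For the others, let $\omega_s=V_s/|V_s|$ and
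\[
 B_{s,r}(\theta)=B_s(\theta)\,\lambda(r\,\theta\cdot\omega_s)\,\chi(2|\theta|).
\]
By~\eqref{eq:partition}, $\sum_{r\ge\sigma}B_{s,r}=B_s$ for $|\theta|\le1/\sigma$; where $\theta\cdot\omega_s=0$, both sides vanish.

For each $r$, partition the unit sphere into at most $Cr^{d-1}$ Borel patches of diameter at most $1/(4r)$.
Let $I^r_{s,t}$ be the set of stages $u\in(s,t]$ such that $\omega_u$ lies in the same patch as $\omega_s$.
Then
\[
 L^r_{s,t}=\frac1r\sum_{u\in I^r_{s,t}}\varepsilon_uV_u,\qquad t\ge s,
\]
is a martingale for $(\F_t)$, and its clock in Lemma~\ref{lem:weights} is $\tau^r_{s,t}=r^{-2}\sum_{u\in I^r_{s,t}}|V_u|^2$.
Let $M^r_{s,t}$ be the corresponding weights, which are $\G_t$-measurable.
Define
\[
 K^r_{s,t}(\theta)=M^r_{s,t}\,B_{s,r}(\theta)\,e^{-i\varepsilon_s\theta\cdot V_s}
 \prod_{u\in I^r_{s,t}}\cos(\theta\cdot V_u)\,e^{-i\varepsilon_u\theta\cdot V_u}
\]
and, recursively from $G_0=1$,
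\begin{equation}\label{eq:G}
 G_t=1+\sum_{r\ge\sigma}\ \sum_{1\le s\le t}K^r_{s,t}\,G_{s-1}.
\end{equation}
The convergence of this series will follow from the envelope below.

We check~\eqref{eq:signs} term by term.
The constant $1$ contributes $\cos(\theta\cdot V_t)$.
For $s<t$ we have
\[
 \E\big[e^{i\varepsilon_t\theta\cdot V_t}K^r_{s,t}\mid\F_{t-1}\big]=\cos(\theta\cdot V_t)\,K^r_{s,t-1}.
\]
Indeed, the event $t\in I^r_{s,t}$ belongs to $\F_{t-1}$.
Outside it, $K^r_{s,t}=K^r_{s,t-1}$.
On it, the two exponentials in $\varepsilon_t$ cancel, and $M^r_{s,t}$ is a martingale.
Finally, the terms with $s=t$ contribute $\sum_rB_{t,r}G_{t-1}=B_tG_{t-1}$.
This proves~\eqref{eq:signs}.

\medskip\noindent\emph{The envelope.}
Fix $r,s,t$ and write $\tau=\tau^r_{s,t}$.
On the support of $B_{s,r}$ we have $|\theta|\le1$ and $1/(2r)\le|\theta\cdot\omega_s|\le2/r$.
By the choice of the patches,
\[
 \frac{|V_u|}{4r}\le|\theta\cdot V_u|\le\frac{3|V_u|}{r}\le1\qquad\text{for }u\in I^r_{s,t}.
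\]
So, on this support, $F(\theta)=\sum_{u\in I^r_{s,t}}\log\cos(\theta\cdot V_u)$ satisfies
\[
 F\le-\tau/32,\qquad|\nabla F|\le Cr\tau,\qquad|\nabla^jF|\le C_jr^2\tau\le C_jr^j\tau\quad(j\ge2).
\]
If $M^r_{s,t}\ne0$, the vector $\varepsilon_sV_s+rL^r_{s,t}$ in the exponential factors has norm at most $3r(1+\tau)$.
Also $|\nabla^jB_{s,r}|\le C_j|V_s|^mr^{j-m}$.
By the product rule,
\[
 |\nabla^jK^r_{s,t}|\le C_j|V_s|^2r^{j-m}(1+\tau)^je^{-\tau/32}\le C_j|V_s|^2r^{j-m}e^{-\tau/64}.
\]
The function $K^r_{s,t}$ is supported in the unit ball and vanishes at the origin, and $K^r_{s,t}(-\theta)$ is the conjugate of $K^r_{s,t}(\theta)$.
It is therefore the Fourier transform of a real function $k^r_{s,t}$ with integral zero.
Fourier inversion, with the bounds for $j=0$ and $j=m$, gives
\[
 |k^r_{s,t}(x)|\le C|V_s|^2r^{-m}e^{-\tau^r_{s,t}/64}\,(1+|x|/r)^{-m}.
\]

Now sum over the stages $s\le t$ whose directions lie in one patch.
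For these, $\tau^r_{s,t}$ is the sum of the numbers $|V_u|^2/r^2\le1$ over the later stages $u\le t$ in the patch.
Comparison with $\int_0^\infty e^{-z/64}dz$ gives $\sum_s|V_s|^2e^{-\tau^r_{s,t}/64}\le Cr^2$.
Summing over the patches and over $r$, we obtain, for every $t$ and almost every path,
\[
 \sum_{r\ge\sigma}\sum_{s\le t}|k^r_{s,t}(x)|\le H_0(x):=C\sum_{r\ge\sigma}r^{d+1-m}(1+|x|/r)^{-m},
\]
where $C$ does not depend on $\sigma$.
Since $m\ge2d+2+p$,
\[
 \int(1+|x|)^pH_0(x)\,dx\le C\sum_{r\ge\sigma}r^{2d+1+p-m}\le C/\sigma .
\]
Choose $\sigma$, depending only on $d$, $p$ and $m$, so that this is at most $1/3$.
Then $H=\sum_{j\ge1}H_0^{*j}$ satisfies $\int(1+|x|)^pH\le1/2$.

Equation~\eqref{eq:G} says that $G_t=1+\hat v_t$, where $v_0=0$ and
\[
 v_t=\sum_{r\ge\sigma}\sum_{s\le t}\big(k^r_{s,t}+k^r_{s,t}*v_{s-1}\big).
\]
Thus $\int v_t=0$ and, by induction, $|v_t|\le H_0+H_0*H=H$.
Lemma~\ref{lem:signed} concludes the proof.
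\end{proof}

\subsection{Optimal scenario generation}

\begin{thm}\label{thm:rate}
There are $N_0$ and $C$, depending only on $d$, such that for every SWI process $P$ in $[0,1]^d$ and every $N\ge N_0$ there is an SWI process $Q$, with at most $N$ scenarios per stage, satisfying
\[
 \err_T(P,Q)\le C\,N^{-1/d}\qquad\text{for all }T .
\]
Suppose further that all $\mu_t$ have densities bounded by $b$.
Then, with $c=c(b,d)>0$, every SWI process $Q$ with at most $N$ scenarios per stage satisfies
\[
 \err_T(P,Q)\ge c\,N^{-1/d}\quad\text{and}\quad\dd_{\mathrm N,1}(P,Q)\ge c\sqrt T\,N^{-1/d}\qquad\text{for all }T.
\]
If, in addition, $\mu_t=\mu$ for all $t$ and $Q$ repeats an optimal quadratic quantizer of $\mu$, then $\liminf_{T\to\infty}T^{-1/2}\err_T(P,Q)\ge c\,N^{-2/d}$.
\end{thm}

\begin{proof}
Take $n_0$ from Theorem~\ref{thm:main} with $p=1$, and $N_0=n_0$.
Divide the cube into $\ell^d$ equal cells, where $\ell=\lfloor(N/n_0)^{1/d}\rfloor$.
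Theorem~\ref{thm:main} and Lemma~\ref{lem:value} give the upper bound.

For the lower bounds, choose $h=cN^{-1/d}$ so that any $N$ balls of radius $h$ have total $\mu_t$-measure at most $1/4$.
Under every coupling, $\E|X_t-Y_t|\ge3h/4$.
Since $X_t-Y_t=\Delta_t-\Delta_{t-1}$, this gives $\E\|S-R\|_1\ge3h/8$, and Lemma~\ref{lem:value} yields the first bound.

Under a coupling that is causal in both directions, $L_t=\Delta_t-\E\Delta_t$ is a martingale.
Each of its increments is the difference between $X_t$ and a vector with at most $N$ values, so it has norm at least $h$ with probability at least $3/4$.
By Markov's inequality, $\sum_{s\le t}|L_s-L_{s-1}|^2\ge h^2t/2$ with probability at least $1/2$.
Burkholder's weak-type inequality~\cite{Bur}, applied to each coordinate, states that this sum is at least $z^2$ with probability at most $C_d\E|L_t|/z$.
Hence $2\E|\Delta_t|\ge\E|L_t|\ge ch\sqrt t$, which proves the second bound.

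Finally, an optimal quantizer $Y$ of $X$ satisfies $Y=\E[X\mid Y]$, see~\cite{GL}.
So the traces of their covariances differ by $\E|X-Y|^2\ge3h^2/4$, and in some coordinate $j$ the standard deviations differ by $\delta\ge ch^2$.
Consider the program without decisions whose objective is $\frac1T\sum_t|s_t^{(j)}-t\,\E X^{(j)}|$.
By the central limit theorem, its two values differ by $(\frac23\sqrt{2/\pi}\,\delta+o(1))\sqrt T$.
\end{proof}

\section{Example}

Consider $d$ storages that receive inflows $X_t$ and release amounts $a_t$.
The average cost per stage is
\[
 \frac1T\sum_{t=1}^T\Big[c_t(a_1,\dots,a_t)+g_t\big(S_t-a_1-\dots-a_t\big)\Big].
\]
Here $c_t\ge0$ is arbitrary, and may express capacities, start-up costs or integer decisions, while $g_t\ge0$ is a $1$-Lipschitz cost on the stored levels.
If some sequence of decisions has finite cost, this is a Lipschitz program.
Bounds on the levels must enter as penalties in $g_t$, since our results do not cover hard constraints that involve the noise.

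Autoregressive inflows can be treated in the same way.
If the inflow is $\sum_{j<t}\Phi_jX_{t-j}$, with $\sum_j\|\Phi_j\|<\infty$, then the accumulated inflow is $\sum_{j<t}\Phi_jS_{t-j}$.
The objective is again Lipschitz in $S$, with constant $\sum_j\|\Phi_j\|$ for every horizon.

In either case, the reduction of Theorem~\ref{thm:rate} is computed separately for each stage, as in~\cite{CdC}, and it does not depend on the costs or on $T$.
By the proof of Lemma~\ref{lem:value}, a policy for the reduced problem can be run on the true inflows, with an expected extra cost $O(N^{-1/d})$ per stage.
We have not tried to optimize the constants, and $n_0$ grows quickly with $d$.

For a concrete comparison, let $\mu$ be uniform on $[-1,1]$ and keep two scenarios per stage.
The nested distance~\eqref{eq:nested} selects the K-means points $\pm1/2$.
For the objective $\frac1T\sum_t|s_t|$, their error is asymptotic to
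\[
 \frac23\sqrt{\frac2\pi}\Big(\frac1{\sqrt3}-\frac12\Big)\sqrt T\approx0.041\sqrt T .
\]
The Gauss points $\pm1/\sqrt3$ are farther from $P$ in nested distance.
However, they preserve three moments, and no other two-point law does.
By Theorem~\ref{thm:iid}, they form the only two-point law whose error stays bounded over all Lipschitz programs and all horizons.

\begin{thebibliography}{99}

\bibitem{BBLZ} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko.
Causal transport in discrete time and applications.
\emph{SIAM J. Optim.}, 27:2528--2562, 2017. Theorem numbers refer to arXiv:1606.04062.

\bibitem{Bar} P.~B\'artfai.
Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation.
\emph{Studia Sci. Math. Hungar.}, 1:161--168, 1966.

\bibitem{BBPSZ} D.~Bartl, M.~Beiglb\"ock, G.~Pammer, S.~Schrott, and X.~Zhang.
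The Wasserstein space of stochastic processes in continuous time.
arXiv:2501.14135, 2025.

\bibitem{Bob} S.~G. Bobkov.
Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances.
\emph{Probab. Theory Related Fields}, 170:229--262, 2018.

\bibitem{Bon} T.~Bonis.
Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.
\emph{Probab. Theory Related Fields}, 178:827--860, 2020.

\bibitem{Bur} D.~L. Burkholder.
Martingale transforms.
\emph{Ann. Math. Statist.}, 37:1494--1504, 1966.

\bibitem{CdC} F.~G. Cabral and B.~F.~P. da~Costa.
Nested distance for stagewise-independent processes.
arXiv:1711.10633, 2017.

\bibitem{DF} P.~Diaconis and J.~A. Fill.
Strong stationary times via a new form of duality.
\emph{Ann. Probab.}, 18:1483--1522, 1990.

\bibitem{GL} S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
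Springer, 2000.

\bibitem{HW} K.~H{\o}yland and S.~W. Wallace.
Generating scenario trees for multistage decision problems.
\emph{Management Sci.}, 47:295--307, 2001.

\bibitem{JM} A.~Javeed and J.~Milz.
Sampling error in time-discretized stochastic optimal control.
arXiv:2611.31632, 2026.

\bibitem{Kif} Y.~Kifer.
Error estimates for binomial approximations of game options.
\emph{Ann. Appl. Probab.}, 16:984--1033, 2006.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady.
An approximation of partial sums of independent RV's, and the sample DF. I, II.
\emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975, and 34:33--58, 1976.

\bibitem{Las} R.~Lassalle.
Causal transport plans and their Monge--Kantorovich problems.
\emph{Stoch. Anal. Appl.}, 36:452--484, 2018.

\bibitem{PP91} M.~V.~F. Pereira and L.~M. V.~G. Pinto.
Multi-stage stochastic optimization applied to energy planning.
\emph{Math. Program.}, 52:359--375, 1991.

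\bibitem{PP12} G.~Ch. Pflug and A.~Pichler.
A distance for multistage stochastic optimization models.
\emph{SIAM J. Optim.}, 22:1--23, 2012.

\bibitem{PP26} G.~Ch. Pflug and A.~Pichler.
Approximation of multistage stochastic processes.
arXiv:2611.35763, 2026.

\bibitem{Ric} H.~Richter.
Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
\emph{Bl\"atter der DGVFM}, 3:147--162, 1957.

\bibitem{Rio} E.~Rio.
Upper bounds for minimal distances in the central limit theorem.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.

\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman.
Markov functions.
\emph{Ann. Probab.}, 9:573--582, 1981.

\end{thebibliography}

\end{document}
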